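# How strong must many instruments be? The identification boundary as a function of the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strong a set of $K_n$ instruments must be for consistent estimation, as a function of the distribution $F$ of the first-stage error. The accepted answer is that the concentration parameter $s_n$ must dominate $\sqrt{K_n}$. We study the linear model with normal instruments of unknown covariance, $K_n/n\to\alpha\in(0,1)$, and errors that are independent of the instruments and have finite fourth moments. Let $I_n$ be the Fisher information of $F*N(0,s_n/n)$. For every $F$ with a density or an atom, uniformly consistent estimation is possible if and only if $\lambda_n=s_n^2I_n/n\to\infty$, and the minimax rate is then $\lambda_n^{-1/2}$. The $\sqrt{K_n}$ boundary is therefore correct exactly when $F$ has finite Fisher information. It falls to $n^{1/3}$ for exponential errors and to a constant when $F$ has an atom. One estimator, which uses neither $F$ nor $s_n$, attains the rate. It comes with a confidence set that is asymptotically valid at every strength, and with a first-stage statistic that diverges exactly when consistent estimation is possible. We also find the boundary for detecting relevance, which is in general different. For known gamma-type errors and known strength, we obtain the minimax rate for nonrandom designs under leverage and fourth-moment conditions.

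## 1 Introduction

Instrumental variable (IV) regressions often use a large number $K_n$ of instruments, as in Angrist and Krueger (1991). Since Bekker (1994), this has been modelled by letting $K_n$ grow in proportion to the sample size $n$. The instruments may also be weak (Staiger and Stock, 1997), which is modelled by letting the concentration parameter $s_n$ grow more slowly than $n$.

The two problems meet at the ratio $s_n/\sqrt{K_n}$. Chao and Swanson (2005) showed that limited information maximum likelihood (LIML) and bias-corrected two-stage least squares (2SLS) are consistent when this ratio diverges; see also Hansen, Hausman and Newey (2008). Mikusheva and Sun (2022, hereafter MS2022) proved a converse: with normal errors, no consistent test for the structural coefficient exists when the ratio is bounded. The ratio now serves as the definition of strength with many instruments (Mikusheva and Sun, 2024). It is the target of the pre-tests in MS2022 and in Huang, Wang and Yao (2023b).

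Huang, Wang and Yao (2023a, hereafter HWY2023) build a classification on it. They call the instruments *completely weak* if $s_n=O(\sqrt n)$, *strong* if $s_n\asymp n$, and *moderately weak* in between. They propose to recognize the strong case by comparing 2SLS with ordinary least squares. The purpose of the classification is to say what accuracy the data permit, and they observe that no consistent estimator is known in the completely weak case. However, their model leaves the error distribution arbitrary, while the impossibility theorem concerns normal errors.

Non-normality is known to improve efficiency. Cattaneo, Crump and Jansson (2012) exploit it with a fixed number of weak instruments, and Kolesár (2018) and Sølvsten (2020) exploit it with many instruments. These gains are constant factors. To our knowledge, it has not been shown that the error distribution can change the rate of convergence with many instruments, or move the boundary itself.

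We show that it does both. In the model of HWY2023 with normal instruments, the quantity that measures strength is

$$\lambda_n=\frac{s_n^2}{n}\times\text{Fisher information of }F*N(0,s_n/n),$$

where $F$ is the law of the first-stage error. For every $F$ with a density or an atom, the minimax rate is $\lambda_n^{-1/2}$ when $\lambda_n\to\infty$, and otherwise no estimator is uniformly consistent. If $F$ has finite Fisher information, this extends the boundary of MS2022 to that $F$. For every other $F$, consistent estimation is possible with some completely weak instruments. The rate is attained without knowing $F$, $s_n$ or the covariance of the instruments.

The mechanism is easiest to see when the first-stage error has a hard lower bound, as an exponential variable does. With $s_n=o(n)$ the first stage cannot be estimated consistently. One can only construct an instrument that is slightly correlated with the ideal one, and least squares gives a squared correlation of order $s_n/n$. But a fraction of order $\sqrt{s_n/n}$ of the observations lie so close to the lower bound that each is informative about its own first-stage index. Using them raises the squared correlation to order $\sqrt{s_n/n}$. The work is to find such features in an unknown distribution, and to prove that no other feature of an arbitrary density can help.

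Several ingredients come from elsewhere. Fast rates in non-regular location models are classical (Ibragimov and Has'minskii, 1981), and smoothed Fisher information was used for location estimation by Gupta, Lee, Price and Valiant (2022). The variance of an inverse regression is the signal measure of Li (1991). It appears in the detection boundaries of Lin, Zhao and Liu (2018) for single-index models, and its higher Hermite analogues appear in Damian et al. (2024). Transforming data by a score is familiar in spiked matrix models (Perry et al., 2018), as is bounding posterior overlaps by second moments (Banks et al., 2018). Barbier et al. (2019) compute the limiting overlap for a fixed generalized linear model. Here that limit is typically zero, and we need the order at which it vanishes. The last step of our estimator is the split-sample IV of Angrist and Krueger (1995).

Section 2 gives the model. Section 3 contains the boundaries for estimation and detection, followed by the adaptive procedure. Section 4 works out errors with an endpoint, including nonrandom designs. Section 5 concludes, and the proofs are in the Appendix.

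**Notations.** A prime on a vector or matrix denotes the transpose, and $\|\cdot\|$ is the Euclidean or operator norm. $P_Z$ is the projection on the columns of $Z$, with entries $P_{ij}$. For an index set $\mathcal A$, $a_{\mathcal A}$ is $a$ with all rows outside $\mathcal A$ set to zero. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. TV and KL denote total variation distance and Kullback–Leibler divergence. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Model and assumptions

We observe $n$ independent copies of $(y_i,Y_i,Z_i)$ from

$$y_i=Y_i\beta+u_i,\qquad Y_i=Z_i'\Pi+V_i, \tag{1}$$

where $Z_i\in\mathbb R^{K_n}$. The regressor $Y_i$ is scalar except in Corollary 2. Symbols without the index $i$ denote the stacked observations.

**Assumption 1.** (a) $K_n/n\to\alpha\in(0,1)$. (b) $Z_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite. (c) $n\Pi'\Sigma\Pi=s_n>0$, and $s_n/n\to\kappa\in[0,\infty)$.

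**Assumption 2.** (a) The pairs $(u_i,V_i)$ are i.i.d., have mean zero and are independent of $Z$. (b) $V_i$ has a fixed law $F$ with variance $\sigma_V^2>0$ and a finite fourth moment. (c) $\mathrm Eu_i^2\ge1$ and $\mathrm Eu_i^4\le C_1$, for a fixed constant $C_1\ge 8(3+\mathrm EV_i^4)$.

**Assumption 3.** $F$ is absolutely continuous or has at least one atom.

Up to normalizations, Assumptions 1 and 2 are those of HWY2023 with normal instruments, as in their simulation design. Assumption 3 is used only for lower bounds. It places no smoothness or boundedness condition on the density.

Let $\mathcal P_n$ be the set of laws that satisfy (1) and Assumptions 1 and 2 for given $F$ and $s_n$. Within $\mathcal P_n$, the coefficient $\beta$, the matrix $\Sigma$, the direction of $\Pi$ and the conditional law of $u_i$ given $V_i$ are free. Limits and stochastic orders below hold along every sequence of laws from $\mathcal P_n$, and hence uniformly.

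Put $\varepsilon_n=\sqrt{s_n/n}$ and $G_i=Z_i'\Pi/\varepsilon_n$. Then $Y_i=V_i+\varepsilon_nG_i$ with $G_i\sim N(0,1)$. For $\varepsilon>0$, let $f_\varepsilon$ be the density of $V_1+\varepsilon G_1$, and define

$$I_F(\varepsilon)=\int\frac{(f_\varepsilon')^2}{f_\varepsilon},\qquad \eta^2(\varepsilon)=\varepsilon^2I_F(\varepsilon),\qquad \eta_n=\eta(\varepsilon_n).$$

Differentiating the convolution gives

$$\psi_n(t):=\mathrm E[G_1\mid Y_1=t]=-\varepsilon_nf'_{\varepsilon_n}(t)/f_{\varepsilon_n}(t).$$

Write $\|\phi\|_k=(\mathrm E|\phi(Y_1)|^k)^{1/k}$. Then

$$\eta_n=\|\psi_n\|_2=\sup_\phi\frac{\mathrm E[G_1\phi(Y_1)]}{\|\phi\|_2},\qquad \frac{\varepsilon_n^2}{\varepsilon_n^2+\sigma_V^2}\le\eta_n^2\le1. \tag{2}$$

The lower bound comes from $\phi(t)=t$, and is an equality for normal errors. We call

$$\lambda_n=s_n\eta_n^2=\frac{s_n^2}{n}\,I_F(\varepsilon_n)$$

the *effective strength*. By (2),

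$$c\,s_n^2/n\le\lambda_n\le s_n. \tag{3}$$

The left side is the squared ratio of Chao and Swanson, up to a constant. The right side is the strength available to someone who knows $\Pi$.

## 3 The new measure of strength

### 3.1 The boundary for estimation

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) There is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde\beta}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\left(|\tilde\beta-\beta|\ge c\min\{1,\lambda_n^{-1/2}\}\right)\ge\frac13 .$$

*The infimum is over all estimators. The bound holds even if $F$, $s_n$ and $\Sigma=I$ are known and $\beta\in[0,1]$.*

*(b) If $\lambda_n\to\infty$, the estimator of Section 3.4 satisfies $\hat\beta-\beta=O_p(\lambda_n^{-1/2})$.*

*In particular, a uniformly consistent estimator exists if and only if $\lambda_n\to\infty$.*

Let $I(F)$ be the Fisher information of $F$ for location. It equals $\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. The next result does not need Assumption 3.

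**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $I(F)<\infty$, uniformly consistent estimation is possible if and only if $s_n\gg\sqrt n$. The minimax rate is then $\sqrt n/s_n$.*

*(b) If $I(F)=\infty$, then $\hat\beta$ is uniformly consistent whenever $s_n\asymp\sqrt n$, and also for some $s_n=o(\sqrt n)$. With moderately weak instruments, $\hat\beta-\beta=o_p(\sqrt n/s_n)$.*

*(c) If $F$ has an atom, uniformly consistent estimation is possible if and only if $s_n\to\infty$. The minimax rate is then $s_n^{-1/2}$, as if $\Pi$ were known.*

The familiar rate $\sqrt n/s_n$ of LIML is thus optimal with moderately weak instruments exactly when $I(F)<\infty$.

### 3.2 The boundary for detecting relevance

Consider the null hypothesis $H_0:\Pi=0$, with normal instruments and errors that are independent of them but have an unrestricted law. The alternative is $\mathcal P_n$.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix a level $a\in(0,1)$.*

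*(a) Let $v$ be the unit vector proportional to $(\psi_n(Y_i))_{i\le n}$. Reject when $v$ is defined and $v'P_Zv$ exceeds the $1-a$ quantile of $\mathrm{Beta}(K_n/2,(n-K_n)/2)$. This test has level $a$ in finite samples. Its power tends to one if $\sqrt n\,\eta_n^2\to\infty$.*

*(b) If $\sqrt n\,\eta_n^2$ is bounded, no test has both size tending to zero and minimum power tending to one. If $\sqrt n\,\eta_n^2\to0$, every level-$a$ test has minimum power at most $a+o(1)$.*

The test in (a) is the first-stage F test applied to $\psi_n(Y_i)$. It uses $F$ and $s_n$ for its power but not for its validity.

Note that $(\sqrt n\,\eta_n^2)^2=\lambda_nI_F(\varepsilon_n)$. The boundaries for detection and estimation therefore agree when $I(F)<\infty$. Otherwise the instruments can be detectably relevant and still too weak for consistent estimation, so a test of relevance cannot serve as a test of strength.

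### 3.3 Estimating the transformation

By (2), we need a function $\phi$ for which $\phi(Y_1)$ is well correlated with the unobserved $G_1$. For Lipschitz $\phi$, Gaussian integration by parts gives

$$\mathrm E[G_1\phi(Y_1)]=\varepsilon_n\,\mathrm E\phi'(Y_1). \tag{4}$$

Such a function can therefore be learned from the marginal law of $Y_1$, as in score estimation (Cox, 1985).

Split the sample into three fixed parts $\mathcal A_1,\mathcal A_2,\mathcal A_3$ whose sizes differ by at most one. For a bandwidth $h$ and $k\in\mathbb Z$, let $\hat p_k$ be the fraction of the $Y_i$, $i\in\mathcal A_1$, that fall in the cell $J_k=[kh,(k+1)h)$. With $0/0=0$, put

$$\hat w_k=\hat p_{k-1}+\hat p_k+\hat p_{k+1},\qquad \hat a_k=\frac{\hat p_{k-1}-\hat p_{k+1}}{\hat w_k},\qquad \hat D(h)=\sum_k\hat a_k^2\hat w_k .$$

Let $b_k$ be the trapezoid that rises linearly from 0 to 1 on $J_{k-1}$, equals 1 on $J_k$, falls to 0 on $J_{k+1}$, and vanishes elsewhere. Define

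$$\hat\phi_h=\sum_k\hat a_kb_k .$$

Among the powers of two in $[1/n,1]$, let $\hat h$ be the smallest $h$ with

$$\hat D(h)\ge t_n(h):=(\log n)^2(nh)^{-4/5}. \tag{5}$$

This is the finest resolution at which the roughness of the histogram clearly exceeds its sampling noise. Set $\hat\phi=\hat\phi_{\hat h}$. If no bandwidth satisfies (5), or if $\hat\phi_{\hat h}(Y_i)=0$ for all $i\in\mathcal A_2$, set $\hat\phi(t)=t$.

### 3.4 Test procedure

**Step 1:** Compute $\hat\phi$ as above.

**Step 2:** Let $v$ be the unit vector proportional to $(\hat\phi(Y_i)1\{i\in\mathcal A_2\})_{i\le n}$. Form the single instrument $m=(P_Zv)_{\mathcal A_3}$, where $P_Z$ uses all $n$ rows.

**Step 3:** Compute the estimator and the strength statistic

$$\hat\beta=\frac{m'y}{m'Y},\qquad T_n=\frac{n\,(m'Y)^2}{\|m\|^2\|Y\|^2}.$$

**Step 4:** With $z$ the $1-a/2$ normal quantile, report the Anderson–Rubin (1949) set

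$$\mathcal C_n=\Big\{b:\ \big(m'(y-Yb)\big)^2\le z^2\sum_im_i^2(y_i-Y_ib)^2\Big\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) At every strength, $\mathbb P(\beta\in\mathcal C_n)\to1-a$ and $T_n=O_p(1+\lambda_n)$.*

*(b) If $\lambda_n\to\infty$, then $\hat\beta-\beta$ and the diameter of $\mathcal C_n$ are both $O_p(\lambda_n^{-1/2})$, and $\lambda_n/T_n=O_p(1)$.*

Under Assumption 3, Theorems 1 and 3 show that $T_n\to\infty$ in probability if and only if some estimator is uniformly consistent. In that case $T_n^{-1/2}$ has the order of the minimax error. The statistic thus measures the accuracy available to the best procedure, with no knowledge of $F$.

The rate extends to a fixed number $p$ of endogenous variables. Let $\Pi$ be $K_n\times p$ with $n\Pi'\Sigma\Pi=s_n\Theta$. Here $\Theta$ ranges over the correlation matrices whose eigenvalues are at least a fixed constant in $(0,1]$. The components of $V_i$ have given laws $F_1,\dots,F_p$ and arbitrary dependence. Let $\lambda_{n,l}$ be the effective strength computed from $F_l$.

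**Corollary 2.** *In this model, let Assumptions 1–3 hold for each component. Then Theorem 1 holds for $\|\tilde\beta-\beta\|$, with $\lambda_n=\min_l\lambda_{n,l}$. The rate is attained by $(M'Y)^{-1}M'y$, where column $l$ of $M$ is obtained by applying Steps 1 and 2 to regressor $l$.*

## 4 An illustration: Errors with an endpoint

### 4.1 Normal instruments

**Assumption 4.** $F$ is supported on $[v_0,\infty)$, with a density $f$ that is positive and continuously differentiable on $(v_0,\infty)$. For some $\gamma\in(0,2)$,

$$f(v_0+t)\asymp t^{\gamma-1}\quad\text{and}\quad|f'(v_0+t)|\le Ct^{\gamma-2}\quad(0<t\le1),\qquad \int_{v_0+1}^\infty\frac{(f')^2}{f}<\infty.$$

This covers the centred gamma and Weibull laws with shape $\gamma$, and the centred half-normal law with $\gamma=1$.

**Corollary 3.** *Under Assumptions 1, 2 and 4, $\eta_n^2\asymp\varepsilon_n^\gamma$. Uniformly consistent estimation is possible if and only if $s_n\gg n^{\gamma/(2+\gamma)}$. Relevance can be tested consistently if and only if $s_n\gg n^{1-1/\gamma}$.*

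Every exponent between $0$ and $1/2$ is therefore the estimation boundary for some gamma law.

| First-stage error (centred) | Estimation boundary | Minimax rate | Detection boundary |
|---|---|---|---|
| normal, Student $t_5$ | $n^{1/2}$ | $n^{1/2}s_n^{-1}$ | $n^{1/2}$ |
| $\chi^2_3$ | $n^{3/7}$ | $n^{3/8}s_n^{-7/8}$ | $n^{1/3}$ |
| exponential, half-normal | $n^{1/3}$ | $n^{1/4}s_n^{-3/4}$ | $1$ |
| $\chi^2_1$ | $n^{1/5}$ | $n^{1/8}s_n^{-5/8}$ | $n^{-1}$ |
| any law with an atom | $1$ | $s_n^{-1/2}$ | any $s_n>0$ suffices |

*Table 1: Orders that $s_n$ must exceed, and optimal rates, under Assumptions 1 and 2.*

### 4.2 Nonrandom instruments

For these errors, the gain requires neither normal instruments nor proportional $K_n$.

**Assumption 5.** (a) $Z$ is nonrandom with rank $K_n\to\infty$, and $P_{ii}\le\min\{C_0K_n/n,\,1-c_0\}$ for fixed $C_0,c_0>0$. (b) $0<s_n\le n$, and $x=Z\Pi$ satisfies $s_n/2\le\|x\|^2\le2s_n$ and $\sum_ix_i^4\le C_2s_n^2/n$, for a fixed $C_2>3C_0$.

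Part (a) holds for group dummies when the groups have comparable sizes of at least two. Part (b) bounds the kurtosis of the first-stage index.

**Theorem 4.** *Replace $\mathcal P_n$ by the class defined by (1) and Assumptions 2, 4 and 5, for given $Z$, $F$ and $s_n$. Put*

$$\lambda_n^*=s_n\min\{1,\ n\varepsilon_n^\gamma/K_n\}.$$

*Then the lower bound of Theorem 1(a) holds with $\lambda_n^*$ in place of $\lambda_n$. If $\lambda_n^*\to\infty$, an estimator that uses $F$ and $s_n$ has error $O_p((\lambda_n^*)^{-1/2})$.*

For exponential errors the boundary is $\max\{1,K_n^{2/3}n^{-1/3}\}$. Up to order $\sqrt n$ instruments can then be used with no loss in rate relative to knowing $\Pi$.

## 5 Conclusion

In the model of Section 2, the strength of many instruments is a joint property of the concentration parameter and the first-stage error law. It is measured by $\lambda_n$, which has the order of $s_n^2/K_n$ when the Fisher information is finite and can be as large as $s_n$ otherwise. A single procedure attains the resulting rate and reports its order.

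The results are rates, and we have not optimized constants or studied finite samples. The gains rely on an additive first-stage error that is independent of the instruments. In particular, an atom of $V_i$ is not the same as a discrete $Y_i$, and the theory does not cover a binary treatment. Lower bounds for atomless laws with a singular part, and adaptation in nonrandom designs, remain open.

## Appendix A: Proofs of main results

We drop the index $n$ from $K,s,\varepsilon,\eta$ and $\lambda$ where no confusion arises.

### A.1 Proof of Theorem 1

Part (b) is contained in Theorem 3. Part (a) uses two lemmas.

**Lemma 1.** *(a) $I_F(\varepsilon)$ increases to $I(F)$ as $\varepsilon\downarrow0$. (b) If $F$ has an atom, $\liminf_{\varepsilon\downarrow0}\eta(\varepsilon)>0$. (c) Under Assumption 4, $\eta^2(\varepsilon)\asymp\min\{\varepsilon,1\}^\gamma$ for $\varepsilon>0$.*

*Proof.* (a) Fisher information is convex and translation invariant, so convolution does not increase it. It is also weakly lower semicontinuous (Huber, 1981, Section 4.4). The claim follows.

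(b) Let $v_0$ be an atom and $\phi(t)=\varepsilon^{-1}(t-v_0)1\{|t-v_0|\le\varepsilon\}$. Since $|\phi|\le1$, (2) and dominated convergence give

$$\eta(\varepsilon)\ge \mathrm E[G_1\phi(V_1+\varepsilon G_1)]\to F(\{v_0\})\,\mathrm E[G_1^21\{|G_1|\le1\}]>0 .$$

(c) By (2) we may take $\varepsilon\le1/2$. We have $F(v_0+t)\asymp\min\{t,1\}^\gamma$ for $t>0$. For $\phi(t)=-1\{t\le v_0\}$, both $\mathrm E[G_1\phi(Y_1)]$ and $\|\phi\|_2^2$ are therefore of order $\varepsilon^\gamma$. This gives the lower bound.

For the upper bound, the functional $\mathcal I(q)=\int(q')^2/q$ is subadditive on nonnegative functions. Convolving $q$ with $N(0,\varepsilon^2)$ gives a value at most $\min\{\mathcal I(q),\varepsilon^{-2}\int q\}$. Let $\chi$ be 0 below $v_0+\varepsilon$, 1 above $v_0+2\varepsilon$, and linear in between. Splitting $f=f(1-\chi^2)+f\chi^2$ gives

$$I_F(\varepsilon)\le\varepsilon^{-2}F(v_0+2\varepsilon)+2\int\chi^2\frac{(f')^2}{f}+8\int(\chi')^2f\le C\varepsilon^{\gamma-2}.\qquad\square$$

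The next lemma is the main step. It bounds what any method can learn about the direction of the first stage.

**Lemma 2.** *Let $K/n\to\alpha\in(0,1)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^K$, independent of i.i.d. $Z_i\sim N(0,I)$, and put $G_i=Z_i'\theta$. Given $(\theta,Z)$, let $W_1,\dots,W_n$ be independent random vectors, where $W_i$ has density $\ell_n(G_i,\cdot)$ with respect to its marginal law $\nu_n$. Suppose that*

$$\tau_n:=\mathrm{TV}\big(\text{law of }(G_1,W_1),\ N(0,1)\otimes\nu_n\big)\to0,$$

*and put $\bar\eta^2=\mathrm E(\mathrm E[G_1\mid W_1])^2$. Let $\mathbb P$ be the law of $(Z,W)$, and $\mathbb Q$ the product of the laws of $Z$ and $W$.*

*(a) For large $n$, $\mathrm E\|\mathrm E[\theta\mid Z,W]\|^2\le C(\bar\eta^2+n^{-1/2})$, where $C$ depends only on $\alpha$.*

*(b) If $\sqrt n\,\bar\eta^2$ is bounded, then $\mathbb Q(E_n)\to0$ implies $\mathbb P(E_n)\to0$ for any events $E_n$. If $\sqrt n\,\bar\eta^2\to0$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.*

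*Proof.* Let $\tilde\theta$ be a draw from the posterior of $\theta$, and put $\rho=\theta'\tilde\theta$.

*Step 1: large overlaps.* We show that

$$\Pr(|\rho|>1/2)\le e^{-cn}\quad\text{for large }n. \tag{6}$$

Generate $W$ by a maximal coupling. Draw i.i.d. $W_i^0\sim\nu_n$, independent of $(\theta,Z)$. Keep $W_i=W_i^0$ with probability $\min\{1,\ell_n(G_i,W_i^0)\}$. Otherwise draw $W_i$ from the $\nu_n$-density proportional to $(\ell_n(G_i,\cdot)-1)_+$. Then $W_i$ is a function of $G_i$, $W_i^0$ and an independent seed $U_i$.

The $G_i$ are i.i.d., so the number of redrawn indices is binomial $(n,\tau_n)$. For any fixed $\pi>0$, it exceeds $\pi n$ with probability at most $2^n\tau_n^{\pi n}$, which is below $e^{-n}$ for large $n$.

Write $\tilde\theta=H(Z,W,U_0)$, where $U_0$ is another seed and $H$ is defined everywhere and takes values in the sphere. Fix $\pi<\alpha/64$. For a set $S$ of $\lfloor\pi n\rfloor$ indices, let $W^S$ equal $W$ on $S$ and $W^0$ elsewhere, and put $\theta^S=H(Z,W^S,U_0)$. If at most $\pi n$ indices are redrawn, then $\tilde\theta=\theta^S$ for some $S$.

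Fix $S$, and condition on $Z$, $W^0$ and the seeds. The vector $\theta$ is still uniform. Let $\theta_\parallel$ be its projection on the span of $\{Z_i:i\in S\}$. Then $\theta^S$ depends on $\theta$ only through $\theta_\parallel$. Given $\theta_\parallel$, the direction of $\theta-\theta_\parallel$ is uniform in the orthogonal complement. Also $\mathrm E\|\theta_\parallel\|\le\sqrt{\pi n/K}\le1/8$. Concentration on the sphere gives

$$\Pr(|\theta'\theta^S|>1/2)\le\Pr(\|\theta_\parallel\|>1/4)+2e^{-(K-\pi n)/32}\le4e^{-c_1K},$$

with $c_1$ an absolute constant. There are at most $(e/\pi)^{\pi n}$ sets $S$. Choose $\pi$ so small that $\pi\log(e/\pi)<c_1\alpha/2$. A union bound then proves (6).

*Step 2: a second moment for small overlaps.* Let $L_\theta=\prod_i\ell_n(Z_i'\theta,W_i)$, so that $L=\int L_\theta\,d\theta=d\mathbb P/d\mathbb Q$. Let $\tilde G_1$ be a conditionally independent copy of $G_1$ given $W_1$. With $h_k$ the orthonormal Hermite polynomials, put

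$$d_k=\mathrm E[h_k(G_1)h_k(\tilde G_1)]\in[0,1],\qquad\text{so that } d_1=\bar\eta^2 .$$

By Mehler's formula, a standard normal pair with correlation $r\in(-1,1)$ has density $\sum_kr^kh_k(g)h_k(\tilde g)$ relative to an independent pair. Since $\mathrm E|h_k(G_1)h_k(\tilde G_1)|\le1$, we may integrate term by term. For $r=\theta_1'\theta_2$ this gives

$$\mathrm E_{\mathbb Q}L_{\theta_1}L_{\theta_2}=\Big(1+\sum_{k\ge1}d_kr^k\Big)^n .$$

The law of $(G_1,\tilde G_1)$ is within $\tau_n$ of $N(0,I_2)$ in total variation, and $h_k(G_1)h_k(\tilde G_1)$ is bounded in $L^2$ uniformly in $n$. Hence $d_k\to0$ for each $k$, and $\bar d:=\sum_{k\ge2}2^{2-k}d_k\to0$. We obtain

$$\mathrm E_{\mathbb Q}L_{\theta_1}L_{\theta_2}\le\exp(n\bar\eta^2|r|+n\bar d\,r^2)\qquad\text{for }|r|\le1/2. \tag{7}$$

Let $R$ be the inner product of two independent uniform unit vectors. The even moments of $\sqrt KR$ are at most those of $N(0,1)$, so

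$$\mathrm Ee^{tKR^2}\le(1-2t)^{-1/2}\qquad\text{for }0\le t<1/2. \tag{8}$$

*Step 3: proof of (a).* For $A\subset[-1,1]$, put

$$N_A=\iint1\{\theta_1'\theta_2\in A\}L_{\theta_1}L_{\theta_2}\,d\theta_1d\theta_2\le L^2 .$$

Given the data, $\theta$ and $\tilde\theta$ are independent posterior draws. Therefore

$$\Pr(\rho\in A)=\mathrm E_{\mathbb Q}[N_A/L]\le\mathrm E_{\mathbb Q}\sqrt{N_A}\le(\mathrm E_{\mathbb Q}N_A)^{1/2}.$$

Take $A=\{r:t\le|r|\le1/2\}$ with $t\ge16n\bar\eta^2/K$, and take $n$ so large that $n\bar d\le K/16$. By (7) and (8),

$$\mathrm E_{\mathbb Q}N_A\le\mathrm E[e^{KR^2/8}1\{|R|\ge t\}]\le e^{-Kt^2/4}\,\mathrm Ee^{3KR^2/8}\le2e^{-Kt^2/4}.$$

Integrating over $t$ and using (6) gives $\mathrm E|\rho|\le16n\bar\eta^2/K+CK^{-1/2}+e^{-cn}$. Part (a) follows because $\mathrm E\rho=\mathrm E\|\mathrm E[\theta\mid Z,W]\|^2$.

*Step 4: proof of (b).* Let $N=N_{[-1/2,1/2]}$ and $\Omega=\{N\ge(1-1/n)L^2\}$. Under $\mathbb P$, the mean of $1-N/L^2$ is the probability in (6). So $\mathbb P(\Omega^c)\le ne^{-cn}$. By (7),

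$$(1-1/n)\,\mathrm E_{\mathbb Q}L^21_\Omega\le\mathrm E\exp(n\bar\eta^2|R|+n\bar dR^2).$$

By (8), the right side is bounded when $\sqrt n\,\bar\eta^2$ is bounded, and tends to one when $\sqrt n\,\bar\eta^2\to0$. In the first case, Cauchy–Schwarz gives $\mathbb P(E_n)\le\mathbb P(\Omega^c)+C\,\mathbb Q(E_n)^{1/2}$. In the second case $\mathrm E_{\mathbb Q}(L1_\Omega-1)^2\to0$, and hence $\mathrm E_{\mathbb Q}|L-1|\to0$. $\square$

*Proof of Theorem 1(a).* Take $\Sigma=I$ and $\Pi=\varepsilon\theta$, with $\theta$ uniform on the sphere, and put $x=Z\Pi$. Let $\xi\sim N(0,I_n)$ be independent of everything else. For $\delta\in[0,1]$, let $\mathbb P_\delta$ be the law of $(Z,Y,y)$ when

$$Y=x+V,\qquad y=\delta x+\xi .$$

This is model (1) with $\beta=\delta$ and $u=\xi-\delta V$. So $\mathbb P_\delta$ is a mixture of members of $\mathcal P_n$.

The law of $(Z,Y)$ does not depend on $\delta$. Given $(Z,Y)$, the density of $y$ relative to $N(0,I_n)$ is

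$$t\mapsto\mathrm E\big[\exp(\delta x't-\delta^2\|x\|^2/2)\mid Z,Y\big].$$

Its logarithmic gradient at $y$ is $\delta\,\mathrm E_\delta[x\mid Z,Y,y]$. The logarithmic Sobolev inequality (Gross, 1975) states that a law with smooth density $q$ relative to $N(0,I_n)$ has divergence at most $\frac12\mathrm E_q\|\nabla\log q\|^2$ from it. Therefore

$$\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le\tfrac12\delta^2\,\mathrm E_\delta\big\|\mathrm E_\delta[x\mid Z,Y,y]\big\|^2. \tag{9}$$

We claim that there is a constant $C$ such that, for any sequence $\delta=\delta_n\in[0,1]$ and large $n$,

$$\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le C\delta^2(\lambda+\sqrt\lambda). \tag{10}$$

If $\kappa>0$ or $F$ has an atom, then $\eta\ge c$ by (2) or Lemma 1(b). The right side of (9) is at most $\delta^2s/2$, and (10) follows.

Otherwise $\varepsilon\to0$ and $F$ has a density. We apply Lemma 2 with $W_i=(Y_i,y_i)$. Translation is continuous in $L^1$, so the law of $(G_1,W_1)$ is within $o(1)$ in total variation of the law of $(G_1,V_1,\xi_1)$. The latter is a product, so $\tau_n\to0$.

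To bound $\bar\eta$, put $\Lambda=\exp(-\delta\varepsilon G_1\xi_1-\delta^2\varepsilon^2G_1^2/2)$. Reweighting by $\Lambda$ preserves the law of $(G_1,V_1)$ and makes $y_1$ independent of this pair. Hence $\mathrm E[(G_1-\psi_n(Y_1))\Lambda\mid W_1]=0$, and

$$\mathrm E[G_1\mid W_1]=\psi_n(Y_1)+\mathrm E\big[(G_1-\psi_n(Y_1))(1-\Lambda)\mid W_1\big].$$

Now $\mathrm E[(1-\Lambda)^2\mid G_1,V_1]=e^{\delta^2\varepsilon^2G_1^2}-1$, and $G_1-\psi_n(Y_1)$ has a bounded fourth moment. Cauchy–Schwarz gives $\bar\eta\le\eta+C\varepsilon\le C\eta$.

Finally, $\mathrm E[\|Z\|^21\{\|Z\|>3\sqrt n\}]\to0$ by the standard tail bound for a Gaussian matrix. Lemma 2(a) and (3) now give

$$\mathrm E_\delta\big\|\mathrm E_\delta[x\mid Z,Y,y]\big\|^2\le Cs(\eta^2+n^{-1/2})\le C(\lambda+\sqrt\lambda),$$

which proves (10).

Take $\delta=2c\min\{1,\lambda^{-1/2}\}$, with $c\le1/2$ so small that (10) is at most $1/8$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_\delta,\mathbb P_0)\le1/4$. Thus every estimator satisfies

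$$\mathbb P_0(|\tilde\beta|\ge\delta/2)+\mathbb P_\delta(|\tilde\beta-\delta|\ge\delta/2)\ge3/4. \tag{11}$$

One of the two terms is at least $3/8$, which proves the claim. $\square$

### A.2 Proof of Theorem 2

The next two lemmas are also used for Theorem 3. The first is stated for $p$ regressors, so $G=Z\Pi/\varepsilon$ is $n\times p$.

**Lemma 3.** *Let the unit vector $v$ be a function of $(G,V)$. Then*

$$P_Zv=Bv+(1-B)P_Gv+\sqrt{B(1-B)}\,\|v-P_Gv\|\,\omega .$$

*Here, given $(G,V)$, $B\sim\mathrm{Beta}((K-p)/2,(n-K)/2)$, and $\omega$ is uniform on the unit sphere of an $(n-p-1)$-dimensional subspace orthogonal to $G$ and $v$.*

*Proof.* An invertible transformation of the columns of $Z$ leaves $P_Z$ unchanged. Choose one that turns $Z$ into $G$ and $K-p$ standard normal columns independent of $(G,V)$. Then $P_Z=P_G+P_1$, where $P_1$ is a uniformly distributed projection of rank $K-p$ in the orthogonal complement of $G$.

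Let $e$ be the direction of $v-P_Gv$, or any unit vector orthogonal to $G$ if $v=P_Gv$. Then $B=e'P_1e$ has the stated law. The vector $P_1e-Be$ is orthogonal to $e$ and $G$, and has squared length $B(1-B)$. Its direction is uniform by rotation invariance. $\square$

**Lemma 4.** *Let $p=1$ and $\eta^2\ge cn^{-1/2}$. Let $\phi=\phi_n$ be nonrandom, with*

$$\|\phi\|_4\le2,\qquad\|\phi\|_2\ge1/n,\qquad \mathrm E[G_1\phi(Y_1)]\ge\eta\|\phi\|_2/9. \tag{12}$$

*Let $v$ be the unit vector proportional to $(\phi(Y_i)1\{i\in\mathcal A\})_i$, for a fixed set with $|\mathcal A|\ge n/4$. Then, with probability tending to one, $v$ is defined and $G'v>0$. Moreover $\sqrt n\,\eta/G'v=O_p(1)$.*

*Proof.* Split according to whether $G_1^2\le10\log n$, and use Cauchy–Schwarz on the remainder. This gives

$$\mathrm E[G_1^2\phi(Y_1)^2]\le10(\log n)\|\phi\|_2^2+Cn^{-2}\le C(\log n)\|\phi\|_2^2 .$$

So $\sum_{\mathcal A}G_i\phi(Y_i)$ has mean at least $n\eta\|\phi\|_2/36$ and variance at most $Cn(\log n)\|\phi\|_2^2$. Since $n\eta^2\gg\log n$, its ratio to its mean tends to one in probability. Also $\sum_{\mathcal A}\phi(Y_i)^2=O_p(n\|\phi\|_2^2)$ by Markov's inequality. $\square$

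*Proof of Theorem 2.* (a) Under $H_0$, $v$ is independent of $Z$, so $v'P_Zv$ has the stated Beta law. The critical value is $K/n+O(n^{-1/2})$.

Under the alternative, Lemma 3 gives

$$v'P_Zv=B+(1-B)(G'v)^2/\|G\|^2,\qquad B=K/n+O_p(n^{-1/2}).$$

The function $\psi_n$ satisfies (12), by (2) and Jensen's inequality. By Lemma 4, $\sqrt n\,(G'v)^2/\|G\|^2\to\infty$ in probability. So the power tends to one.

(b) Here $\eta\to0$. By (2) and Lemma 1(b), $\varepsilon\to0$ and $F$ has no atom, so $F$ has a density. Apply Lemma 2(b) with $W_i=Y_i$, and append the independent outcome $y=\xi$. Then $\mathbb P$ is a mixture of members of $\mathcal P_n$. The law $\mathbb Q$ satisfies $H_0$, with first-stage error law $F*N(0,\varepsilon^2)$. Both claims follow. $\square$

### A.3 Proof of Theorem 3

**Lemma 5.** *If $\lambda\to\infty$, then with probability tending to one $\hat h$ exists and $\hat\phi_{\hat h}$ satisfies (12). The expectations in (12) refer to a new observation.*

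*Proof.* For large $n$ we have $\eta^2\ge c\varepsilon^2$ by (2), and $\eta^2\ge1/(n\varepsilon^2)$ because $\lambda\ge1$. Take weighted geometric means of these two bounds, with weights $(\frac12,\frac12)$ and $(\frac3{10},\frac7{10})$. Together with $s\ge\lambda$, this gives

$$\eta^2\ge cn^{-1/2},\qquad \eta^2(n\varepsilon)^{4/5}\ge cn^{1/10},\qquad\varepsilon\ge n^{-1/2}. \tag{13}$$

Let $p_k=\Pr(Y_1\in J_k)$, and define the population quantities

$$w_k=p_{k-1}+p_k+p_{k+1},\qquad e_k=\frac{p_{k-1}-p_{k+1}}{\sqrt{w_k}},\qquad D(h)=\sum_ke_k^2 .$$

*Step 1: discretization.* We show that, for large $n$,

$$D(h)\ge\frac{h^2\eta^2}{32\,\varepsilon^2}\qquad\text{for all }h\le h_0:=\varepsilon n^{-1/100}. \tag{14}$$

Let $q=\sqrt{f_\varepsilon}$, so that $\|q'\|_{L^2}=\eta/(2\varepsilon)$ for Lebesgue measure. The ratio $f_\varepsilon^{(j)}/f_\varepsilon$ equals $(-\varepsilon)^{-j}$ times the conditional mean of $\sqrt{j!}\,h_j(G_1)$ given $Y_1$. By the chain rule, $q^{(k)}/q$ is a linear combination of products of these ratios with total order $k$. The inequalities of Hölder and Jensen give $\|q^{(k)}\|_{L^2}\le C(k)\varepsilon^{-k}$.

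By Plancherel's identity and Hölder's inequality,

$$\|q''\|_{L^2}\le\|q'\|_{L^2}^{49/50}\|q^{(51)}\|_{L^2}^{1/50}\le C\varepsilon^{-1}\eta^{-1/50}\|q'\|_{L^2}.$$

Since $\eta^{-1/50}\le Cn^{1/200}$ by (13), we have $h_0\|q''\|_{L^2}=o(\|q'\|_{L^2})$.

The number $\sqrt{p_k/h}$ is a value of $q$ on $J_k$, and the cells $J_{k-1}$ and $J_{k+1}$ are a distance $h$ apart. By the mean value theorem, there is $\zeta_k$ in $J_k^*=J_{k-1}\cup J_k\cup J_{k+1}$ with

$$|\sqrt{p_{k+1}}-\sqrt{p_{k-1}}|\ge h^{3/2}|q'(\zeta_k)| .$$

For $t\in J_k$ we have $q'(t)^2\le2q'(\zeta_k)^2+4h\int_{J_k^*}(q'')^2$. Integrating and summing gives

$$\|q'\|_{L^2}^2\le2h\sum_kq'(\zeta_k)^2+12h^2\|q''\|_{L^2}^2 .$$

Hence $h\sum_kq'(\zeta_k)^2\ge\|q'\|_{L^2}^2/4$ for $h\le h_0$ and large $n$.

Every normal density with variance $\varepsilon^2$, and hence $f_\varepsilon$, satisfies

$$f_\varepsilon(t-h)+f_\varepsilon(t+h)\ge2e^{-h^2/(2\varepsilon^2)}f_\varepsilon(t)\ge f_\varepsilon(t)\qquad\text{for }h\le\varepsilon .$$

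So $w_k\le2(p_{k-1}+p_{k+1})$, and $e_k^2\ge\frac12(\sqrt{p_{k+1}}-\sqrt{p_{k-1}})^2$. Summing gives $D(h)\ge h^2\|q'\|_{L^2}^2/8$, which is (14).

*Step 2: sampling error.* Put $\Delta_h^2=\sum_k(\sqrt{\hat p_k}-\sqrt{p_k})^2$. Each term has expectation at most $\min\{2p_k,1/|\mathcal A_1|\}$. Use the second bound for the cells that meet $[-(nh)^{1/5},(nh)^{1/5}]$. For the other cells use the first bound and $\mathrm EY_1^4\le C$. This gives $\mathrm E\Delta_h^2\le C(nh)^{-4/5}$ for $1/n\le h\le1$. There are $O(\log n)$ bandwidths, so

$$\max_h\Delta_h^2/t_n(h)\to0\quad\text{in probability}. \tag{15}$$

The map $z\mapsto(z_1^2-z_3^2)/\|z\|$ is 3-Lipschitz on $\mathbb R^3$. It sends $(\sqrt{p_{k-1}},\sqrt{p_k},\sqrt{p_{k+1}})$ to $e_k$, and the empirical triple to $\hat a_k\sqrt{\hat w_k}$. The squared distances between these triples sum to $3\Delta_h^2$, and $|\hat a_k|\le1$. Therefore

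$$\big|\hat D(h)^{1/2}-D(h)^{1/2}\big|\le7\Delta_h,\qquad\sum_k(\hat a_k\sqrt{w_k}-e_k)^2\le49\Delta_h^2. \tag{16}$$

*Step 3: the selected bandwidth.* Let $h_1$ be the power of two in $(h_0/2,h_0]$. For large $n$ it lies in $[1/n,1]$. By (13) and (14),

$$D(h_1)/t_n(h_1)\ge c\,n^{1/10-1/50-1/125}/(\log n)^2\to\infty .$$

By (15) and (16), $h_1$ satisfies (5) with probability tending to one. Then $\hat h\le h_0$, so (14) applies at $\hat h$. Moreover, (5), (15) and (16) give $\Delta_{\hat h}^2=o_p(D(\hat h))$.

Write $\phi=\hat\phi_{\hat h}$ and $D=D(\hat h)$. Since $\sum_kb_k=2$, we have $|\phi|\le2$ and $\phi^2\le2\sum_k\hat a_k^2b_k$. By (4) and (16),

$$\mathrm E[G_1\phi(Y_1)]=\frac{\varepsilon}{\hat h}\sum_k\hat a_k\sqrt{w_k}\,e_k=\frac{\varepsilon D}{\hat h}(1+o_p(1)),$$

$$\|\phi\|_2^2\le2\sum_k\hat a_k^2w_k=2D(1+o_p(1)).$$

With (14), this gives $\mathrm E[G_1\phi(Y_1)]/\|\phi\|_2\ge(1-o_p(1))\,\eta/8$. Finally, with probability tending to one,

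$$\|\phi\|_2\ge\mathrm E[G_1\phi(Y_1)]\ge D/2\ge t_n(\hat h)/4\ge1/n.\qquad\square$$

*Proof of Theorem 3.* Write $\mathcal A=\mathcal A_3$, $g=G/\|G\|$ and $r=g'v$. Since $v_{\mathcal A}=0$, Lemma 3 gives

$$m=(1-B)\,r\,g_{\mathcal A}+\sqrt{B(1-B)(1-r^2)}\ \omega_{\mathcal A}.$$

In probability, $B\to\alpha$, and both $\|g_{\mathcal A}\|^2$ and $\|\omega_{\mathcal A}\|^2$ tend to $1/3$. Also $\omega'g_{\mathcal A}=O_p(n^{-1/2})$ and $\sum_i(g_i^4+\omega_i^4)=O_p(1/n)$. It follows that $c\le\|m\|\le1$ with probability tending to one, and that $\sum_im_i^4=O_p(1/n)$.

The vector $m$ is a function of $Z$ and $\{Y_i:i\notin\mathcal A\}$. It is therefore independent of $\{(u_i,V_i):i\in\mathcal A\}$. So $m'u$ and $m'V$ are $O_p(1)$, and

$$m'Y=\Big(\frac{1-\alpha}3+o_p(1)\Big)\varepsilon\,G'v+O_p(1). \tag{17}$$

Also $\|Y\|^2/n\to\sigma_V^2+\kappa$ in probability.

(a) Condition on $m$, and let $\sigma_u^2=\mathrm Eu_1^2$. Lyapunov's theorem shows that $m'u/(\sigma_u\|m\|)$ is asymptotically $N(0,1)$. Chebyshev's inequality shows that $\sum_im_i^2u_i^2/(\sigma_u^2\|m\|^2)\to1$ in probability. This proves the coverage statement.

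Given $Y$, the vector $v$ is fixed, and the $G_i$ are independent with means $\psi_n(Y_i)$. Hence

$$\mathrm E(G'v)^2\le n\eta^2+\mathrm E\max_iG_i^2\le n\eta^2+C\log n .$$

By (3), $\varepsilon^2\log n\le C\sqrt{\lambda/n}\,\log n=o(1+\lambda)$. Now (17) gives $T_n=O_p(1+\lambda)$.

(b) Apply Lemma 5, and then Lemma 4 conditionally on the first part of the sample. This gives $\sqrt\lambda/(\varepsilon G'v)=O_p(1)$. By (17), $\sqrt\lambda/m'Y=O_p(1)$. The claims about $T_n$ and $\hat\beta-\beta=m'u/m'Y$ follow.

Every $b\in\mathcal C_n$ satisfies

$$|b-\beta|\Big\{|m'Y|-z\Big(\sum_im_i^2Y_i^2\Big)^{1/2}\Big\}\le|m'u|+z\Big(\sum_im_i^2u_i^2\Big)^{1/2}.$$

The right side is $O_p(1)$, and $\sum_im_i^2Y_i^2\le(\sum_im_i^4\sum_iY_i^4)^{1/2}=O_p(1)$. This bounds the diameter. $\square$

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* If $I(F)<\infty$, then $F$ has a density, and $\lambda\asymp s^2/n$ by (3) and Lemma 1(a). If $F$ has an atom, then $\lambda\asymp s$ by (2) and Lemma 1(b). Parts (a) and (c) follow from Theorem 1.

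If $I(F)=\infty$ and $s=o(n)$, then $\lambda\gg s^2/n$ by Lemma 1(a). For $s=\sqrt n\,I_F(n^{-1/4})^{-1/4}=o(\sqrt n)$, monotonicity gives $\lambda\ge I_F(n^{-1/4})^{1/2}\to\infty$. Part (b) follows from Theorem 3(b). $\square$

*Proof of Corollary 2.* For the lower bound, fix $l$. Take $\Sigma=I$, $\Theta=I$ and independent first-stage errors. Give each of the other regressors one known instrument of its own and a zero structural coefficient. Those variables are independent of the rest of the data. What remains is the scalar problem for $F_l$ with $K-p+1$ instruments. Apply Theorem 1(a) for each $l$.

For the upper bound, let $v_l$ and $m_l$ be the vectors built from regressor $l$. Let $G(l)$ and $\Theta(l)$ denote $l$-th columns, and put $\mu_l=\varepsilon G(l)'v_l$. Lemmas 4 and 5 give $\sqrt{\lambda_{n,l}}/\mu_l=O_p(1)$.

The matrix $G-G(l)\Theta(l)'$ has i.i.d. normal rows and is independent of $v_l$. So $\varepsilon G'v_l=\mu_l\Theta(l)+O_p(1)$. By Lemma 3,

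$$G'm_l=(1-B)\,G_{\mathcal A_3}'G_{\mathcal A_3}(G'G)^{-1}G'v_l+O_p(1).$$

As before, $M'V$ and $M'u$ are $O_p(1)$. Since every $\mu_l$ diverges,

$$M'Y=\mathrm{diag}(\mu_1,\dots,\mu_p)\Big\{\frac{1-\alpha}3\Theta+o_p(1)\Big\}.$$

Hence $(M'Y)^{-1}M'u=O_p(\max_l\lambda_{n,l}^{-1/2})$. $\square$

*Proof of Corollary 3.* Insert Lemma 1(c) into Theorems 1 and 2. For a consistent test, let the level in Theorem 2(a) tend to zero slowly. $\square$

### A.5 Proof of Theorem 4

*Lower bound.* Define $\mathbb P_\delta$ as in Section A.1, now with the prior $x\sim N(0,(s/K)P_Z)$. Then $\|x\|^2/s\to1$ in probability, and $\sigma_i^2:=\mathrm{Var}(x_i)\le C_0\varepsilon^2$. The mean of $\sum_ix_i^4$ is at most $3C_0s^2/n$. By the Gaussian Poincaré inequality, its variance is at most

$$16\,\frac sK\sum_i\mathrm Ex_i^6\le\frac CK\Big(\frac{s^2}n\Big)^2 .$$

So the prior satisfies Assumption 5(b) with probability tending to one.

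Write $\mathrm{MI}$ for mutual information. For a law with mean $\mu$, the variational formula for KL, applied to linear functions, bounds its divergence from the prior below by $K\|\mu\|^2/(2s)$. Apply this to the posterior. Since all observations are independent given $x$,

$$\mathrm E_\delta\big\|\mathrm E_\delta[x\mid Y,y]\big\|^2\le\frac{2s}K\,\mathrm{MI}(x;Y,y)\le\frac{2s}K\sum_i\{\mathrm{MI}(x_i;Y_i)+\mathrm{MI}(x_i;y_i)\}.$$

Here $\mathrm{MI}(x_i;y_i)\le\sigma_i^2/2\le C\varepsilon^\gamma$.

For the other term we use de Bruijn's identity (Stam, 1959): the differential entropy of $V_1+tG_1$ has derivative $tI_F(t)$ in $t>0$. Remove from $x_i$ an independent normal component of variance $t_0^2$. The mutual information between the remainder and $Y_i$ is then $\int_{t_0}^{\sigma_i}tI_F(t)\,dt$. Let $t_0\downarrow0$. Lower semicontinuity and Lemma 1(c) give

$$\mathrm{MI}(x_i;Y_i)\le\int_0^{\sigma_i}\eta^2(t)\,\frac{dt}t\le C\varepsilon^\gamma .$$

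The expected squared norm of the posterior mean is also at most $s$. So (9) gives $\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le C\delta^2\lambda_n^*$. We conclude as in (11). The prior mass outside the class changes $3/8$ only by $o(1)$.

*Upper bound.* Put $h=\varepsilon/2$ and

$$\phi_j=F(v_0+h)-1\{Y_j\le v_0+h\}.$$

Draw independent fair signs $\varsigma_i$, and define

$$m_i=(1+\varsigma_i)\sum_{j\ne i}P_{ij}(1-\varsigma_j)\phi_j,\qquad\hat\beta=\frac{m'y}{m'Y}.$$

The vector $m$ is supported on $\{i:\varsigma_i=1\}$, and it uses only the observations with $\varsigma_j=-1$. So $m'u$ and $m'V$ are $O_p(\|m\|)$. It suffices to prove that $\|m\|^2/(m'x)^2=O_p(1/\lambda_n^*)$.

The mean $\bar\phi_j=F(v_0+h)-F(v_0+h-x_j)$ has the sign of $x_j$. It satisfies $|\bar\phi_j|\ge c\varepsilon^\gamma$ when $|x_j|\ge h$. Such indices contribute at least $s/4$ to $\|x\|^2$. By Cauchy–Schwarz there are at least $n/(16C_2)$ of them. Since $P_Zx=x$,

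$$\mathrm E\,m'x=\sum_j(1-P_{jj})x_j\bar\phi_j\ge cn\varepsilon^{1+\gamma}. \tag{18}$$

Both $|\bar\phi_j|$ and $\mathrm E\phi_j^2$ are at most $k_j:=C(\varepsilon^\gamma+|x_j|^\gamma)$. By Assumption 5(b) and Jensen's inequality, $\sum_jk_j\le Cn\varepsilon^\gamma$ and $\sum_jk_j^2\le Cn\varepsilon^{2\gamma}$.

Let $\tilde P$ be $P_Z$ with its diagonal removed. Then

$$m'x=\sum_j(1-\varsigma_j)(1-P_{jj})x_j\phi_j+\sum_i\varsigma_ix_i(\tilde P\phi)_i-\sum_{i\ne j}\varsigma_i\varsigma_jP_{ij}x_i\phi_j .$$

The matrices $\tilde P$ and $(P_{ij}^2)$ both have operator norm at most one. Bounding the variances of the three sums gives

$$\mathrm{Var}(m'x)\le C\Big\{\sum_jx_j^2k_j+\max_ix_i^2\sum_jk_j^2+\sum_{i,j}x_i^2P_{ij}^2k_j\Big\}\le C\big(n\varepsilon^{2+\gamma}+n^{3/2}\varepsilon^{2+2\gamma}\big).$$

This is negligible relative to the square of (18), because $n\varepsilon^\gamma\ge s\ge\lambda_n^*\to\infty$.

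The variables $(1-\varsigma_j)\phi_j$ are independent, and $\|m\|$ is at most twice the norm of their projection by $P_Z$. Hence

$$\mathrm E\|m\|^2\le4\|\bar\phi\|^2+8\sum_jP_{jj}k_j\le C(n\varepsilon^{2\gamma}+K\varepsilon^\gamma).$$

Combining these bounds,

$$\frac{\|m\|^2}{(m'x)^2}=O_p\Big(\frac1s\Big(1+\frac K{n\varepsilon^\gamma}\Big)\Big)=O_p(1/\lambda_n^*).\qquad\square$$
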